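\documentclass[11pt]{article}
\usepackage[a4paper,margin=26mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\ex}{ex}
\newcommand{\cc}{\boxtimes}
\newcommand{\E}{\mathbb E}
\newcommand{\perfect}{\boldsymbol{\Delta}_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ff}{\mathsf f}
\newcommand{\gm}{\mathsf g}
\newcommand{\TT}{\mathsf T}
\title{Spatially Coupled MacKay--Neal Codes\\on Stationary Ergodic Binary Noise:\\One Code Sequence and a Blind Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

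\begin{abstract}
We show that one sequence of fixed-degree spatially coupled MacKay--Neal codes, with decoders that are not told the noise law, has vanishing block error on every binary additive channel with stationary ergodic noise whose capacity exceeds the code rate. Any degree triple $(\ell,3,3)$ with $\ell\geq4$ may be used, and puncturing or shortening gives every rate in $(0,1)$. No mixing condition, feedback, or shared randomness is needed. With a shared scrambling word, the result extends to stationary ergodic binary-input channels with input-dependent memory, at rates below the symmetric information rate. The decoder estimates block statistics from bits that termination forces to zero, runs the sum-product algorithm, and ends with a linear-time cleanup. The main estimate shows that a typical interleaver makes most shifts of every noise word behave like independent blocks. At a given rate and degree, a coupling width inversely proportional to the capacity gap suffices, whatever the memory. We use Kasai's positivity theorem for memoryless symmetric channels, whose proof is computer-assisted for $\ell\leq32$ and analytic otherwise.
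\end{abstract}

\section{Introduction}

Kasai recently proved a capacity criterion for fixed-degree spatially coupled MacKay--Neal (MN) codes on additive symmetric Markov noise~\cite[Theorem~1.2]{KasaiMarkov}. In that theorem the code may depend on the channel parameter, the decoder is matched to it, the rate is $3/\ell$, and the bit error vanishes. Asymmetric Markov noise, hidden Markov noise, and general finite-state channels are left open. We treat all stationary ergodic binary noise, and we reverse the quantifiers. The codes and decoders are fixed first. The block error then vanishes on every such channel whose capacity exceeds the rate.

\subsection{Historical background}

MN codes are sparse-graph codes with punctured variables~\cite{MacKay}. Their coupled version~\cite{KasaiSakaniwa} reaches the information rate at fixed degrees on the erasure channel~\cite{OkazakiKasai}, on generalized erasure channels with memory~\cite{Fukushima}, and on binary-input memoryless symmetric (BMS) channels~\cite{KasaiBMS}. The uncoupled ensemble reaches BMS capacity under optimal decoding~\cite{KasaiMAP}. The closest work to ours is~\cite{KasaiMarkov}, whose entropy correction we reuse.

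Coupled low-density parity-check codes are universal over BMS channels when the degrees may grow and the receiver knows the channel~\cite{KRU,Kumar}. Numerical studies suggested the same behavior on channels with memory~\cite{KudekarKasai,Nguyen}. Shuval and Tal constructed polar codes that are universal over sets of hidden Markov processes with a forgetting property, again for an informed receiver~\cite{ShuvalTal}. Pfister, Kashyap, Chamberland, and Reeves showed that scrambled Reed--Muller codes reach the symmetric information rate of indecomposable finite-state channels under a rank condition and optimal decoding~\cite{PKCR}. Like them, we group channel uses into blocks and interleave the blocks.

Decoders that do not know the channel exist for finite-state families~\cite{Ziv,FederLapidoth}, but these classical rules search the codebook. Individual noise sequences have been handled with feedback~\cite{LomnitzFeder}, with shared randomness~\cite{BauwensZimand}, and, under a weight constraint, with a stochastic encoder~\cite{GuruswamiSmith}. Here the code is deterministic and linear, and the decoder is iterative.

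\subsection{Channel and result}

\begin{definition}[Stationary additive noise]\label{def:channel}
Let $(E_i,S_i)_{i\geq1}$ be a stationary process with $E_i\in\{0,1\}$ and $S_i\in\mathbb R$, independent of the input. On input $X_i$ the receiver obtains $Y_i=X_i\oplus E_i$ and the side information $S_i$. Put
\begin{equation}\label{eq:capacity}
 C=1-\lim_{m\to\infty}\frac1mH(E^m\mid S^m).
\end{equation}
The channel is \emph{ergodic} if the process is.
\end{definition}

Entropies are in bits, and $h_2$ is the binary entropy function. By subadditivity the limit in \eqref{eq:capacity} is an infimum. Since $I(X^n;Y^n,S^n)\leq n-H(E^n\mid S^n)$, Fano's inequality excludes rates above $C$. Constant $S_i$ gives ordinary additive noise, including Markov and Gilbert--Elliott noise.

We use the terminated, uniformly smoothed $(\ell,3,3)$-MN graphs of~\cite{KasaiBMS,KasaiMarkov}, with width $w$, chain length $L$, and section size $M$. For a target rate $0<R<1$, write
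\begin{equation}\label{eq:lambda}
 R_0=\frac3\ell,\qquad \lambda=\min\Bigl\{\frac{R_0}{R},\frac{1-R_0}{1-R}\Bigr\}.
\end{equation}
A fraction $\lambda$ of the degree-three variables is sent, in an order fixed by a block interleaver. The others are punctured if $R>R_0$ and shortened if $R<R_0$. Section~\ref{sec:codes} defines the codes and decoders.

\begin{theorem}[Universal capacity criterion]\label{thm:main}
Fix an integer $\ell\geq4$ and a real number $0<R<1$. There are a deterministic sequence of these $(\ell,3,3)$-MN codes, with actual rate tending to $R$, and a sequence of deterministic decoders with the following property. On every ergodic channel of Definition~\ref{def:channel} with $C>R$, the maximal block error probability tends to zero. Neither sequence depends on the channel.

For suitable ensemble parameters, almost every sequence of realizations has this property. Given any function $\chi(n)\to\infty$, the parameters can be chosen so that decoding at length $n$ takes at most $n\chi(n)$ arithmetic operations.
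\end{theorem}

The usual random-coset device~\cite{KMM} turns input-dependent memory into side information.

\begin{corollary}[Input-dependent memory]\label{cor:general}
Consider a binary-input channel with real outputs whose inputs and outputs, under iid fair inputs, form a stationary ergodic process $(X_i,Y_i)$. Add to the codeword a uniformly random word known to the receiver. If $\lim_n n^{-1}I(X^n;Y^n)>R$, the codes and decoders of Theorem~\ref{thm:main} have vanishing block error, averaged over that word.
\end{corollary}
\begin{proof}
If $V$ is the codeword and $\Sigma$ the added word, the input $X=V\oplus\Sigma$ is uniform, and $(X,Y)$ is independent of $V$. The receiver holds $\Sigma=V\oplus X$ and $Y$. This is Definition~\ref{def:channel} with $(E,S)=(X,Y)$, and $C$ is the stated information rate.
\end{proof}

The corollary covers finite-state channels whose state chain under fair inputs is irreducible and starts in equilibrium, such as finite intersymbol interference with Gaussian noise.

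Theorem~\ref{thm:main} follows from a statement that involves no noise law. Fix a finite side-information alphabet $\mathcal S$ and a block length $m$ dividing $n$, and put $\mathcal Z=\{0,1\}\times\mathcal S$. For a noise word $z\in\mathcal Z^n$, let $P_z$ be the empirical law of its $n/m$ consecutive disjoint blocks, and let
\[
 \widehat C_m(z)=1-\frac1mH_{P_z}(E^m\mid S^m).
\]
Call $z$ \emph{corrected} if, under this noise word, the decoder recovers every codeword together with its unsent variables.

\begin{theorem}[Individual noise words]\label{thm:individual}
Fix $\ell\geq4$, $0<R<1$, $0<\delta\leq1-R$, a width $w\geq2^{16}/(\lambda\delta)$, and $L\geq1$. There is an iteration count $t$, depending only on these parameters, for which the following holds. For all $m$, finite $\mathcal S$, and $0<\epsilon<1$, there are an integer $D$, independent of $M$, and a $t$-iteration decoder using $O(n)$ arithmetic operations such that, with probability tending to one over the code as $M\to\infty$:
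\begin{enumerate}
\item[(a)] in every string in $\mathcal Z^{n+D-1}$, at most $\epsilon D$ of the $D$ length-$n$ windows $z$ satisfy $\widehat C_m(z)\geq R+\delta$ without being corrected;
\item[(b)] the actual rate is at least $R-w/(\lambda L)$.
\end{enumerate}
\end{theorem}

All windows of a stationary process have the same law. A code satisfying (a) therefore obeys
\begin{equation}\label{eq:stationary}
 \Pr\{(E^n,S^n)\text{ is not corrected}\}\leq\epsilon+\Pr\{\widehat C_m(E^n,S^n)<R+\delta\}
\end{equation}
for all stationary processes on $\mathcal Z$ at once, including those chosen after the code.

As in~\cite{KasaiMarkov}, the proofs import the BMS positivity theorem of the preprint~\cite{KasaiBMS}, stated in Section~\ref{sec:prelim}. Its proof needs interval certificates only for $\ell\leq32$. Taking $\ell=33$ thus gives every rate without computer assistance.

\subsection{Proof outline and relation to the Markov-noise argument}

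We first study independent blocks with an arbitrary law. Section~\ref{sec:reduction} combines the entropy correction of~\cite{KasaiMarkov} with a potential bound that is linear in the capacity gap. Section~\ref{sec:shifts} passes from independent blocks to individual words. A direct union bound over the words is too expensive, but an average over shifts is nearly determined by a sparse sample of the word, and there are few such samples. Section~\ref{sec:coupling} proves saturation using only monotonicity of the detector. Section~\ref{sec:codes} adds channel estimation and a cleanup step, and completes the proofs.

The argument in~\cite{KasaiMarkov} needs a posterior contraction, a bound on second derivatives, and mixing between detector windows. Its sufficient width diverges as the switching probability tends to zero. We need none of the three estimates, and our width does not depend on the memory. The graph ensemble is the same, but the scheme around it differs: we detect disjoint blocks instead of sliding windows, interleave them across the whole chain, and add the estimation and cleanup steps.

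\section{Preliminaries}\label{sec:prelim}

Identify a BMS channel $a$ with the law of its reliability $V\in[0,1]$; given $V$, the crossover probability is $(1-V)/2$. Put
\[
 H(a)=\E h_2\bigl(\tfrac{1-V}2\bigr),\quad C(a)=1-H(a),\quad Z(a)=\E\sqrt{1-V^2},\quad \mu_k(a)=1-\E V^{2k}.
\]
The useless and noiseless laws are $\Delta_0$ and $\Delta_\infty$. The variable and check convolutions are $\star$ and $\cc$, and $a\preceq b$ means that $b$ is degraded from $a$.

The following facts are standard~\cite[Sec.~II]{Kumar}, \cite[Ch.~4]{RU}. The laws form a weakly compact set on which the convolutions and the above functionals are continuous. Convolutions and mixtures preserve the order. The functionals $H,Z,\mu_k$ increase under degradation and extend linearly to signed measures. With the weights $\gamma_k=1/(2k(2k-1)\ln2)$, which sum to one,
\begin{gather}
 H(a)=\sum_{k\geq1}\gamma_k\mu_k(a),\qquad H(a\star b)=\sum_{k\geq1}\gamma_k\mu_k(a)\mu_k(b),\label{eq:series}\\
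 1-\mu_k(a\cc b)=(1-\mu_k(a))(1-\mu_k(b)),\label{eq:product}\\
 Z(a\star b)=Z(a)Z(b),\qquad Z(a\cc b)\leq Z(a)+Z(b),\qquad Z(a)^2\leq\mu_k(a)\leq1.\label{eq:bhatt}
\end{gather}
The second series is the duality rule $H(a\star b)+H(a\cc b)=H(a)+H(b)$ written in moments. The numbers $\mu_k(a)$ determine $a$, so ordered sequences converge. A log-likelihood ratio (LLR) with law $a$ is zero or has the wrong sign with probability at most $Z(a)$.

Pairs $x=(a,b)$ and $y=(y_1,y_2)$ are ordered componentwise. Write $\perfect=(\Delta_\infty,\Delta_\infty)$, $Z(x)=\max\{Z(a),Z(b)\}$, and
\[
 \ip xy=3H(a\star y_1)+3H(b\star y_2),\qquad |x|=3H(a)+3H(b)\in[0,6].
\]
By \eqref{eq:series},
\begin{equation}\label{eq:pairing}
 0\leq\ip{x'-x}{y'-y}\leq|x'|-|x|\qquad\text{if }x\preceq x'\text{ and }y\preceq y'.
\end{equation}

\paragraph{BMS result used.}
The check update is $\gm(a,b)=(q_1,q_2)=(a^{\cc2}\cc b^{\cc3},\,a^{\cc3}\cc b^{\cc2})$. On a BMS channel $c$, the uncoupled update and its potential are
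\begin{align*}
 \TT_c(x)&=(q_1^{\star(\ell-1)},\,c\star q_2^{\star2}),\\
 U_c(x)&=-5H(a^{\cc3}\cc b^{\cc3})+3H(q_1)+3H(q_2)-R_0H(q_1^{\star\ell})-H(c\star q_2^{\star3}).
\end{align*}
By~\cite[Theorem~6.3]{KasaiBMS} and $U_c(\perfect)=0$, for every $\ell\geq4$,
\begin{equation}\label{eq:import}
 C(c)>R_0\ \text{ and }\ \TT_c(x)=x\quad\Longrightarrow\quad U_c(x)\geq0.
\end{equation}
We import nothing else about MN codes.

\paragraph{Concentration.}
Let $f$ be a function of independent uniform permutations of total size $N$. If each transposition changes $f$ by at most $\kappa$, Azuma's inequality gives~\cite{McDiarmid}
\begin{equation}\label{eq:azuma}
 \Pr\{|f-\E f|\geq u\}\leq2\exp\bigl(-u^2/(2N\kappa^2)\bigr).
\end{equation}

\begin{definition}[Block laws and helpers]\label{def:helpers}
A \emph{block law} $Q$ is the law of a pair $(E^m,S)$ with $E^m$ binary and $S$ finite-valued. Put $C_Q=1-H(E^m\mid S)/m$. Let $X^m$ be uniform and independent of this pair, and let $O=(X^m\oplus E^m,S)$. Each $X_i$ is also observed through an independent BMS channel $d$, with output $\Lambda_i$. Define
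\[
 h(d)=\frac1mH(X^m\mid O,\Lambda^m),\qquad e(d)=\frac1m\sum_{i=1}^me_i,
\]
where $e_i$ is the channel from $X_i$ to $(O,\Lambda_{-i})$, and the subscript $-i$ omits coordinate $i$.
\end{definition}

Each $e_i$ is BMS, because flipping $X_i$ only flips the $i$th bit of $X^m\oplus E^m$. Degrading the helpers degrades $e_i$, so $e$ preserves the order. Also $h(\Delta_0)=1-C_Q$.

\section{The BMS reduction}\label{sec:reduction}

\subsection{Potential and entropy correction}

Fix a block law $Q$ and define
\begin{align*}
 \ff(y)&=\bigl(y_1^{\star(\ell-1)},\,e(y_2^{\star3})\star y_2^{\star2}\bigr),&\TT&=\ff\circ\gm,\\
 \mathcal G(x)&=|x|-H(a^{\cc3}\cc b^{\cc3}),&\mathcal P(y)&=R_0H(y_1^{\star\ell})+h(y_2^{\star3}),
\end{align*}
\begin{equation}\label{eq:potential}
 U(x)=\ip x{\gm(x)}-\mathcal G(x)-\mathcal P(\gm(x)).
\end{equation}
The maps $\ff$ and $\gm$ preserve the order. If $e(d)$ is replaced by a fixed $c$ and $h(d)$ by $H(c\star d)$, then $\TT$ becomes $\TT_c$ and, by duality, $U$ becomes $U_c$.

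\begin{lemma}[Tangent inequalities]\label{lem:tangent}
Whenever the primed and unprimed arguments are comparable, in either direction,
\begin{align*}
 h(d')-h(d)&\geq H(e(d)\star(d'-d)),\\
 \mathcal G(x')-\mathcal G(x)&\geq\ip{x'-x}{\gm(x)},\\
 \mathcal P(y')-\mathcal P(y)&\geq\ip{\ff(y)}{y'-y}.
\end{align*}
If $x$ and $\TT(x)$ are comparable, then $U(\TT(x))\leq U(x)$. The same holds for $\TT_c$ and $U_c$.
\end{lemma}
\begin{proof}
Allow a separate helper law $d_i$ at each coordinate. Then
\[
 H(X^m\mid O,\Lambda^m)=H(e_i\star d_i)+H(X_{-i}\mid X_i,O,\Lambda_{-i}),
\]
and neither $e_i$ nor the last term depends on $d_i$. Thus $h$ is a polynomial along mixtures, with derivative $H(e(d)\star v)$ in direction $v$. Since $R_0\ell=3$, the derivative of $\mathcal P$ is $\ip{\ff(y)}v$. By \eqref{eq:series} and \eqref{eq:product}, that of $\mathcal G$ is $\ip v{\gm(x)}$. With $y_s=(1-s)y+sy'$,
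\[
 \mathcal P(y')-\mathcal P(y)-\ip{\ff(y)}{y'-y}=\int_0^1\ip{\ff(y_s)-\ff(y)}{y'-y}\,\mathrm ds.
\]
The two differences have the same orientation, so the integrand is nonnegative by \eqref{eq:series}. The same argument applies to $h$ and $\mathcal G$.

For the descent, put $y=\gm(x)$, $x'=\ff(y)$, and $y'=\gm(x')$. Then
\[
 U(x')\leq\ip{x'}{y'}-\mathcal G(x)-\ip{x'-x}y-\mathcal P(y)-\ip{x'}{y'-y}=U(x).
\]
Every step remains valid for $e\equiv c$ and $h(d)=H(c\star d)$.
\end{proof}

The next lemma is the finite-block form of~\cite[Lemma~3.1]{KasaiMarkov}.

\begin{lemma}[Entropy correction]\label{lem:correction}
For any pair $x$, let $d=q_2^{\star3}$ and $c=e(d)$. Then $\TT(x)=\TT_c(x)$ and
\[
 U(x)\geq U_c(x)+\max\{0,\,C_Q-C(c)\}.
\]
\end{lemma}
\begin{proof}
The updates agree by definition, and $U(x)-U_c(x)=H(c\star d)-h(d)$. This difference is nonnegative because $mH(c\star d)=\sum_iH(X_i\mid O,\Lambda^m)$. Lemma~\ref{lem:tangent} with $d'=\Delta_0$ gives $1-C_Q-h(d)\geq H(c)-H(c\star d)$, which is the other bound.
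\end{proof}

\subsection{A linear bound at fixed points}

We now make \eqref{eq:import} quantitative. The case $C(c)\leq R_0$ below is the channel-upgrading argument of~\cite[Lemma~3.3]{KasaiMarkov}.

\begin{lemma}[BMS potential bound]\label{lem:bms}
Let $\TT_c(x)=x\neq\perfect$ and $u=C(c)-R_0$. Then $U_c(x)\geq\min\{u,2^{-12}u\}$.
\end{lemma}
\begin{proof}
Put $\zeta=Z(q_2)$ and $d=q_2^{\star3}$. The fixed-point equations give $Z(b)\leq\zeta^2$ and $Z(a)\leq Z(q_1)^3$. Since $q_1\preceq a\cc q_1=b\cc q_2$, we have $Z(q_1)\leq\zeta+\zeta^2$. Hence $\zeta>0$, as $x\neq\perfect$, and
\[
 \zeta\leq3Z(a)+2Z(b)\leq\zeta\,[3\zeta^2(1+\zeta)^3+2\zeta].
\]
The bracket is less than one for $\zeta\leq1/4$. Thus $\zeta>1/4$, and \eqref{eq:bhatt} gives $2^{-12}\leq\zeta^6\leq\mu_k(d)\leq1$ for all $k$.

Let $c'$ be comparable with $c$ and satisfy $C(c')>R_0$. Then $\TT_{c'}(x)$ is comparable with $x$, so the iterates of $\TT_{c'}$ from $x$ are ordered and converge to a fixed point. Descent, continuity, and \eqref{eq:import} give $U_{c'}(x)\geq0$. Therefore
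\[
 U_c(x)\geq U_c(x)-U_{c'}(x)=\sum_k\gamma_k[\mu_k(c')-\mu_k(c)]\,\mu_k(d).
\]
If $u\leq0$, take $c'$ to be a mixture of $c$ and $\Delta_\infty$; the sum is at least $C(c)-C(c')$. If $u>0$, take a mixture of $c$ and $\Delta_0$; the sum is at least $2^{-12}[C(c)-C(c')]$. In both cases let $C(c')\downarrow R_0$.
\end{proof}

\subsection{A gap common to all block laws}

\begin{theorem}[Gap at approximate fixed points]\label{thm:gap}
For each $\delta>0$ there is $\eta=\eta(\ell,\delta)>0$ with the following property. Let $Q$ be a block law of any length with $C_Q\geq R_0+\delta$. Suppose that $Z(x)\geq1/50$, and that $x$ and $\TT(x)$ both lie between pairs $x^-\preceq x^+$ with $|x^+|-|x^-|\leq\eta$. Then $U(x)\geq7\cdot2^{-15}\delta$.
\end{theorem}
\begin{proof}
Otherwise there are counterexamples $(Q_j,x_j)$ with $\eta_j\to0$. Let $c_j$ be the law given by Lemma~\ref{lem:correction}, and pass to a subsequence with $(x_j,c_j)\to(x,c)$. The block laws themselves need not converge. By \eqref{eq:series}, the values of $\mu_k$ at corresponding components of $x_j$ and $\TT_{c_j}(x_j)$ differ by at most $\eta_j/(3\gamma_k)$. Hence $\TT_c(x)=x$, and $x\neq\perfect$ because $Z(x)\geq1/50$. Put $u=C(c)-R_0$. By Lemmas~\ref{lem:correction} and~\ref{lem:bms}, the potentials of the counterexamples have limit inferior at least
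\[
 \min\{u,2^{-12}u\}+\max\{0,\delta-u\}\geq2^{-12}\delta=8\cdot2^{-15}\delta.
\]
This is a contradiction.
\end{proof}

\section{The estimate needed for arbitrary memory}\label{sec:shifts}

\begin{definition}[Local averages]
Let $\Omega$ be finite. A function $F$ on $\Omega^N$ is \emph{$B$-local} if it is the uniform average of finitely many functions $\phi_v:\Omega^N\to[0,1]$ with two properties. Each $\phi_v$ depends only on a set $I_v$ of at most $B$ coordinates. Each coordinate lies in $I_v$ for at most a fraction $B/N$ of the indices $v$.
\end{definition}

Changing one coordinate changes such an $F$ by at most $B/N$, and $F^2$ is $2B$-local. Write $\E_P$ and $\Var_P$ for the mean and variance under iid coordinates with law $P$. Coupling the coordinates in $I_v$, and counting pairs of intersecting sets, gives
\begin{equation}\label{eq:local}
 |\E_PF-\E_{P'}F|\leq B\TV(P,P'),\qquad \Var_PF\leq B^2/N.
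\end{equation}
For $\xi\in\Omega^{\mathbb Z_N}$, let $P_\xi$ be the empirical law of its symbols. For a bijection $\pi:\{1,\ldots,N\}\to\mathbb Z_N$, let $\xi^{\pi,s}=(\xi_{\pi(i)+s})_{i=1}^N$ be the shifted and permuted word.

The subsampling in the next proof is borrowed from the Katz--Trevisan lower bound for locally decodable codes~\cite{KatzTrevisan}. Related uniform deviation bounds for random Cayley hypergraphs appear in~\cite{BrietRao}.

\begin{lemma}[Most shifts of every word]\label{lem:shifts}
Given $\Omega$, $B$, and $0<\theta<1$, there is an integer $D_0$ with the following property. Let $F$ be $B$-local and let $\pi$ be uniform. With probability tending to one as $N\to\infty$, uniformly in $F$, every $\xi\in\Omega^{\mathbb Z_N}$ satisfies
\[
 |F(\xi^{\pi,s})-\E_{P_\xi}F|\leq\theta
\]
for all but at most $\theta D_0$ of the shifts $s\in\{0,\ldots,D_0-1\}$.
\end{lemma}
\begin{proof}
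We first show that for each $u>0$ there is $D_0=D_0(\Omega,B,u)$ such that, with probability tending to one,
\begin{equation}\label{eq:average}
 \sup_\xi|\Psi(\pi,\xi)-\E_{P_\xi}F|\leq u,\qquad \Psi(\pi,\xi):=\frac1{D_0}\sum_{s=0}^{D_0-1}F(\xi^{\pi,s}).
\end{equation}
Choose $0<\rho<1/8$, and then $D_0$, so that
\[
 h_2(4\rho)+4\rho\log_2|\Omega|\leq\frac{u^2}{72B^2},\qquad \tau:=\frac{B}{\sqrt{D_0\rho^B}}\leq\frac u{24}.
\]
Assume $N\geq D_0$. For $A\subseteq\mathbb Z_N$, let $\Psi^A(\pi,\xi)$ be the average over $v$ of $\min\{1,W_v\}$, where
\[
 W_v=\frac1{D_0\,\rho^{|I_v|}}\sum_{s=0}^{D_0-1}\mathbf 1\{\pi(I_v)+s\subseteq A\}\,\phi_v(\xi^{\pi,s}).
\]
This quantity depends on $\xi$ only through its restriction $\xi|_A$.

Fix $\pi$ and $\xi$, and let $A$ contain each point independently with probability $\rho$. The mean of $W_v$ is $D_0^{-1}\sum_s\phi_v(\xi^{\pi,s})\in[0,1]$. Each translate $\pi(I_v)+s$ meets at most $B^2$ of the translates, and disjoint translates give independent terms. Hence $\Var W_v\leq B^2/(D_0\rho^B)=\tau^2$. Truncation at one does not increase the distance of $W_v$ from its mean. Thus
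\begin{equation}\label{eq:sample}
 \E_A|\Psi^A(\pi,\xi)-\Psi(\pi,\xi)|\leq\tau\qquad\text{for all }\pi,\xi.
\end{equation}

Now fix $(A,\xi|_A)$ and let $\pi$ be random. Because of the truncation, a transposition changes $\Psi^A$ by at most $2B/N$, whatever $\rho$ and $D_0$ are. By \eqref{eq:azuma}, the inequality
\begin{equation}\label{eq:net}
 |\Psi^A(\pi,\xi)-\E_{\pi'}\Psi^A(\pi',\xi)|\leq u/3
\end{equation}
fails with probability at most $2\exp(-u^2N/(72B^2))$. There are at most $2^{u^2N/(72B^2)}$ pairs $(A,\xi|_A)$ with $|A|\leq4\rho N$. With probability tending to one, $\pi$ therefore satisfies \eqref{eq:net} for all of them.

Fix such a $\pi$ and any $\xi$. By \eqref{eq:sample} and Markov's inequality, a random $A$ violates each of
\[
 |A|\leq4\rho N,\qquad|\Psi^A(\pi,\xi)-\Psi(\pi,\xi)|\leq4\tau,\qquad\E_{\pi'}|\Psi^A(\pi',\xi)-\Psi(\pi',\xi)|\leq4\tau
\]
with probability at most $1/4$. Some $A$ satisfies all three, so
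\[
 |\Psi(\pi,\xi)-\E_{\pi'}\Psi(\pi',\xi)|\leq8\tau+u/3\leq2u/3.
\]
Under $\pi'$, each $\phi_v$ reads at most $B$ symbols of $\xi$ sampled without replacement. Hence $\E_{\pi'}\Psi(\pi',\xi)$ is within $B^2/N$ of $\E_{P_\xi}F$. This proves \eqref{eq:average} for large $N$.

Apply \eqref{eq:average}, with locality $2B$ and $u=\theta^3/4$, to both $F$ and $F^2$. Expanding the square and using \eqref{eq:local} gives, for every $\xi$ and large $N$,
\[
 \frac1{D_0}\sum_s\bigl(F(\xi^{\pi,s})-\E_{P_\xi}F\bigr)^2\leq\Var_{P_\xi}F+3u\leq\theta^3.
\]
At most a fraction $\theta$ of the terms can exceed $\theta^2$.
\end{proof}

\section{Threshold saturation}\label{sec:coupling}

Let $o_i^t$ be the pair of laws leaving variable section $i$ after $t$ iterations. Density evolution (DE) for a block law $Q$ is
\begin{equation}\label{eq:coupled}
 x_j^t=\frac1w\sum_{k=0}^{w-1}o^t_{j-k},\qquad y_i^t=\frac1w\sum_{k=0}^{w-1}\gm(x^t_{i+k}),\qquad o_i^{t+1}=\ff(y_i^t)\quad(1\leq i\leq L).
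\end{equation}
Initially $o_i^0=(\Delta_0,\Delta_0)$ for $1\leq i\leq L$. All other sections equal $\perfect$ at all times.

The proof below is a finite-time version of the potential shift argument~\cite{Kumar,KasaiBMS}. Monotonicity takes the place of derivative bounds, as it does for scalar recursions in~\cite{KRUwave}.

\begin{theorem}[Saturation independent of memory]\label{thm:saturation}
For each $\delta>0$ there is an integer $K=K(\ell,\delta)$ such that the following holds for all $w\geq2^{15}/\delta$, all $L\geq1$, and all block laws with $C_Q\geq R_0+\delta$. For every integer $k\geq0$,
\[
 \max_iZ(o_i^t)\leq2^{-2^k}\qquad\text{whenever }t\geq K(L+2wK)+k.
\]
\end{theorem}
\begin{proof}
Take $\eta$ from Theorem~\ref{thm:gap}, reduced if necessary so that $\eta<2^{-16}\delta$. Put $K=\lceil12/\eta\rceil$ and $J=L+2wK$. We first study the one-sided recursion, obtained by putting $L=\infty$ in \eqref{eq:coupled}. It is degraded with respect to the terminated one, and induction gives $o_i^{t+1}\preceq o_i^t\preceq o_{i+1}^t$.

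The sum $\sum_{i=1}^J|o_i^t|$ is nonincreasing and lies in $[0,6J]$. Choose $t<KJ$ at which it drops by at most $6/K$, and write $o=o^t$ and $o'=o^{t+1}$. Among the $K$ positions $L+w,L+3w,\ldots,J-w$, choose $r$ with the smallest value of $|o_{r+w}|-|o_{r-w}|$. These values sum to at most $6$, so
\begin{equation}\label{eq:flat}
 \sum_{i=1}^J(|o_i|-|o'_i|)\leq\frac\eta2,\qquad|o_{r+w}|-|o_{r-w}|\leq\frac\eta2.
\end{equation}
Put $x=o_r$, $x^-=o'_{r-w}$, and $x^+=o_{r+w}$. An update at $i$ uses only sections within distance $w-1$ of $i$. Hence $x^-\preceq\TT(x)\preceq o'_{r+w}\preceq x^+$. Also $x^-\preceq x\preceq x^+$, and $|x^+|-|x^-|\leq\eta$ by \eqref{eq:flat}.

We next bound $U(x)$ from above. Flatten the profile by setting $\bar o_i=o_{\min\{i,r\}}$. Form $\bar x_j$, $\bar q_j=\gm(\bar x_j)$, and $\bar y_i$ from $\bar o$ as in \eqref{eq:coupled}, for all integers $i,j$. These sequences are ordered and equal $\perfect$ far to the left. From index $r+w-1$ on, they equal $x$, $\gm(x)$, and $\gm(x)$. Telescoping gives
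\[
 \ip x{\gm(x)}=\sum_j\ip{\bar x_j-\bar x_{j-1}}{\bar q_{j-1}}+\sum_j\ip{\bar x_j}{\bar q_j-\bar q_{j-1}}.
\]
By Lemma~\ref{lem:tangent} and $\mathcal G(\perfect)=0$, the first sum is at most $\mathcal G(x)$. In the second, move the average from $\bar x$ onto $\bar q$. Terms with $i\leq0$ vanish because $\bar o_i=\perfect$, so
\begin{equation}\label{eq:parts}
 \ip x{\gm(x)}-\mathcal G(x)\leq\sum_{i=1}^{r+w-1}\ip{\bar o_i}{\bar y_i-\bar y_{i-1}}.
\end{equation}

Let $p_i=o'_{\min\{i-1,\,r-w\}}$. Then $p_i\preceq\bar o_i$. Flattening does not affect the updates at positions up to $r-w$, so also $p_i\preceq\ff(\bar y_{i-1})$. Since $\bar y_i-\bar y_{i-1}=(\bar q_{i+w-1}-\bar q_{i-1})/w$, inequality \eqref{eq:pairing} and Lemma~\ref{lem:tangent} give
\begin{align*}
 \ip{\bar o_i}{\bar y_i-\bar y_{i-1}}
 &\leq\ip{\ff(\bar y_{i-1})}{\bar y_i-\bar y_{i-1}}+\ip{\bar o_i-p_i}{\bar y_i-\bar y_{i-1}}\\
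 &\leq\mathcal P(\bar y_i)-\mathcal P(\bar y_{i-1})+\frac{|\bar o_i|-|p_i|}w.
\end{align*}
For $1\leq i\leq r-w$, the numerators sum to $|o'_{r-w}|+\sum_{i=1}^{r-w}(|o_i|-|o_i'|)\leq6+\eta/2$. Each of the remaining $2w-1$ numerators is at most $|x^+|-|x^-|\leq\eta$. Substituting in \eqref{eq:parts} and using $\mathcal P(\bar y_0)\geq0$, we obtain
\[
 U(x)\leq\frac6w+2\eta<7\cdot2^{-15}\delta.
\]
Theorem~\ref{thm:gap} now forces $Z(x)<1/50$.

Return to the terminated recursion and put $\zeta_t=\max_iZ(o_i^t)$. Since $r>L$, we have $25\zeta_t<1/2$ at the chosen time. By \eqref{eq:bhatt}, every check output has Bhattacharyya parameter at most $5\zeta_t$. Every variable update combines at least two such outputs. Thus $25\zeta_{t+1}\leq(25\zeta_t)^2$ at all times, and the bound follows.
\end{proof}

\section{Finite codes and actual rate}\label{sec:codes}

\paragraph{The code.}
Take $M$ divisible by $\ell wm$. Each section has $3M/\ell$ punctured variables of degree $\ell$, $M$ variables of degree three, and $M$ checks with three sockets of each type. In each section, the sockets of each type on each side are split uniformly into $w$ equal classes, labelled $0,\ldots,w-1$. Class $k$ of variable section $i$ is matched uniformly to class $k$ of check section $i+k$. All choices are independent. Equivalently, one orders each set of $3M$ sockets by a uniform permutation and joins prescribed positions. Variables in sections $1,\ldots,L$ are \emph{active}, and all others are fixed to zero.

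Divide the degree-three variables of each active section into fixed ordered \emph{groups} of $m$. There are $N=LM/m$ groups. The interleaver is a uniform bijection $\pi$ from the groups to $\mathbb Z_N=\{1,\ldots,N\}$, independent of the graph; it is part of the code. Put $N'=\lfloor\lambda N\rfloor$ and $n=mN'$. Group $i$ is sent as the $\pi(i)$th block if $\pi(i)\leq N'$. The other groups are not sent, and are fixed to zero if $R<R_0$.

Let $\Omega=\mathcal Z^m\cup\{*\}$. For $z\in\mathcal Z^n$, let $\xi(z)\in\Omega^{\mathbb Z_N}$ consist of the $N'$ blocks of $z$ followed by stars. The groups then carry the symbols $\xi(z)^{\pi,0}$. For a law $Q$ on $\mathcal Z^m$, let $Q^*$ equal $\lambda Q$ on $\mathcal Z^m$ and give mass $1-\lambda$ to the star. View $Q^*$ as a block law in which the star is revealed and comes with uniform $E^m$ if $R>R_0$, and with $E^m=0$ if $R<R_0$. Its capacity is $\lambda C_Q$ in the first case and $\lambda C_Q+1-\lambda$ in the second. By \eqref{eq:lambda}, in all cases
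\begin{equation}\label{eq:starcap}
 C_{Q^*}=R_0+\lambda(C_Q-R).
\end{equation}

\paragraph{The decoder.}
Its parameters are $t$ and a finite set $\mathcal N$ of full-support laws on $\mathcal Z^m$. All ties are broken by fixed rules.

\emph{Estimation.} Call a variable \emph{frozen} if it meets a check whose other five sockets lead outside the active chain. Such a variable is zero in every codeword. Call a group frozen if all its variables are. The receiver reads the symbol of each frozen group directly. It forms their empirical law $\widehat P$ on $\Omega$ and selects $Q\in\mathcal N$ minimizing $\TV(Q^*,\widehat P)$. If no group is frozen, any $Q$ is used.

\emph{Sum-product decoding.} Active variables start with zero LLRs. Each iteration updates the checks, then the detectors, then the variables. In a sent group with observation $(Y,S)$, let $\nu_k$ be the bit distribution obtained from the three check messages entering its $k$th variable. The detector supplies to the $i$th variable the LLR
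\[
 \ln\frac{\sum_{u\in\{0,1\}^m:\,u_i=0}Q(Y\oplus u,S)\prod_{k\neq i}\nu_k(u_k)}{\sum_{u\in\{0,1\}^m:\,u_i=1}Q(Y\oplus u,S)\prod_{k\neq i}\nu_k(u_k)}.
\]
An unsent group supplies $0$ if punctured and $+\infty$ if shortened. After $t$ iterations each variable is decided from the sum of all its incoming LLRs.

\emph{Cleanup.} For a set $A$ of active variables, let $\deg A$ be its total degree and $\Gamma(A)$ its set of neighboring checks. Mark the unsatisfied checks. A set $A$ consisting of one unerased variable, or of two unerased variables sharing a check, is \emph{suspect} if $\Gamma(A)$ contains at most $\deg A-|A|-1$ unmarked checks. While a suspect set exists, erase it and mark $\Gamma(A)$. Finally, restore erased variables one at a time from checks with exactly one erased edge.

For fixed parameters all three steps take $O(n)$ operations. In the cleanup there are $O(n)$ candidate sets, and each is reexamined only when one of its checks becomes marked.

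\medskip
Multiply each LLR by $(-1)^b$, where $b$ is the true value of its variable. The resulting messages do not depend on the codeword. At checks this follows from the parity constraint, and at detectors from translating $u$ by the true block. Since $Q$ has full support, infinite messages arise only from variables fixed to zero and have the correct sign, so every update is defined.

Let $F_Q$ be the fraction of active variables whose final sign-corrected LLR is nonpositive when $Q$ is used. It bounds the fraction of wrong decisions for every codeword. As a function of the $N$ group symbols, $F_Q$ is $B$-local for some $B=B(\ell,m,t)$. Indeed, after adding one node per group, each decision depends on a ball of bounded radius in a graph of bounded degree.

\begin{lemma}[Local statistics of the graph]\label{lem:finite}
Fix $w\geq2$, $L$, $m$, $t$, a full-support law $Q$, and $u>0$. Let $o_i^t$ be the DE laws for $Q^*$. With probability tending to one over the graph as $M\to\infty$,
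\[
 \E_{Q^*}F_Q\leq\max_iZ(o_i^t)+u,
\]
and at least $\beta N$ groups are frozen, where $\beta=(2L)^{-1}[w^{-1}(1-1/w)^5]^m$.
\end{lemma}
\begin{proof}
We use the standard neighborhood argument~\cite{RU,KMM}. Expose the ball that determines a given decision. Only a bounded number of sockets is sampled, so a check, variable, or group is reached twice with probability $O(1/M)$. The offsets, and the positions at which new groups are entered, converge to independent uniform variables. On the resulting tree, distinct groups carry independent symbols with law $Q^*$. The sign-corrected messages entering each node are then independent, and each detector performs the experiment of Definition~\ref{def:helpers}. Their limiting laws therefore follow \eqref{eq:coupled}. A decision is at least as informative as an outgoing message. Hence the graph average of $\E_{Q^*}F_Q$ is at most $\max_iZ(o_i^t)+o(1)$.

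A variable in section $1$ is frozen if its first socket has offset zero and the other five sockets of that check have nonzero offsets. This occurs for all members of a given group with probability tending to $[w^{-1}(1-1/w)^5]^m$. The expected fraction of frozen groups is thus at least $2\beta-o(1)$.

A transposition in a socket permutation alters at most two edges. It changes both $\E_{Q^*}F_Q$ and the frozen fraction by $O(1/M)$. Apply \eqref{eq:azuma}.
\end{proof}

The cleanup follows Viderman's method of enclosing the errors in a small set of erasures~\cite{Viderman}. We test pairs as well as single variables in order to handle degree three.

\begin{lemma}[Cleanup]\label{lem:cleanup}
There is $\alpha=\alpha(\ell,w,L)>0$ such that, with probability tending to one over the graph, the cleanup recovers the codeword whenever at most a fraction $\alpha$ of the active variables is wrong.
\end{lemma}
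\begin{proof}
Put $\ex A=\deg A-|\Gamma(A)|$. A check receiving $k\geq1$ edges from $A$ contributes $k-1$ to $\ex A$. We claim that for some $\alpha_0>0$, with probability tending to one,
\begin{equation}\label{eq:expansion}
 \ex A\leq\tfrac76|A|\qquad\text{whenever }|A|\leq\alpha_0M.
\end{equation}
Condition on the offset classes and expose the edges of a set of size $s\leq M/(2\ell w)$. Each edge chooses uniformly among at least $2M/w$ free sockets, of which at most $3\ell s$ belong to checks already reached. It repeats a check with conditional probability at most $2\ell ws/M$, and $\ex A$ counts the repeats. There are at most $2LM$ active variables. So \eqref{eq:expansion} fails with probability at most
\[
 \sum_{1\leq s\leq\alpha_0M}\binom{2LM}s2^{\ell s}\Bigl(\frac{2\ell ws}M\Bigr)^{7s/6}\leq\sum_{1\leq s\leq\alpha_0M}\bigl[K_1(s/M)^{1/6}\bigr]^s,
\]
where $K_1=K_1(\ell,w,L)$. Choose $\alpha_0\leq1/(2\ell w)$ with $K_1\alpha_0^{1/6}\leq1/2$. The sum tends to zero by dominated convergence.

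Assume \eqref{eq:expansion} and put $\alpha=\alpha_0/(8\ell L)$. The error set $\mathcal E$ then satisfies $3\ell|\mathcal E|+2\leq\alpha_0M$ for large $M$. Let $\mathcal L$ be the current erased set. Initially at most $\ell|\mathcal E|$ checks are marked. Erasing $A$ marks at most $\deg A-\frac32|A|$ more, and all of $\Gamma(\mathcal L)$ is marked. Hence
\[
 \ex\mathcal L\geq\tfrac32|\mathcal L|-\ell|\mathcal E|.
\]
As long as $|\mathcal L|\leq\alpha_0M$, this and \eqref{eq:expansion} give $|\mathcal L|\leq3\ell|\mathcal E|$. Each step adds at most two variables, so the bound holds throughout by induction.

When erasing stops, put $\mathcal E'=\mathcal E\setminus\mathcal L$. Call a check \emph{private} if it receives exactly one edge from $\mathcal E'$. A private check is marked, because it either meets $\mathcal L$ or was unsatisfied. Let $\mathcal E_1$ consist of the variables in $\mathcal E'$ that meet a private check. No singleton is suspect, so all remaining edges of such a variable lead to distinct unmarked checks, which are not private. No pair is suspect, so no two variables of $\mathcal E_1$ share a check.

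Give weight $3/5$ to edges from $\mathcal E_1$ and weight $2/5$ to edges from $\mathcal E'\setminus\mathcal E_1$. All degrees are at least three, so each variable of $\mathcal E'$ sends weight at least $6/5$ to nonprivate checks. A check with $k\geq2$ edges from $\mathcal E'$ receives weight at most $\frac35+\frac25(k-1)\leq k-1$. Thus $\ex\mathcal E'\geq\frac65|\mathcal E'|$, and \eqref{eq:expansion} forces $\mathcal E'=\varnothing$. Every error has been erased.

Finally, each nonempty $A\subseteq\mathcal L$ has a check receiving exactly one of its edges; otherwise $\ex A\geq\frac12\deg A\geq\frac32|A|$. The restoration step therefore recovers all erased variables.
\end{proof}

\begin{proof}[Proof of the individual-word statement, Theorem~\ref{thm:individual}]
Take $\alpha$ from Lemma~\ref{lem:cleanup}. Apply Theorem~\ref{thm:saturation} with gap $\lambda\delta/2$. By \eqref{eq:starcap}, there is $t$, independent of $m$ and $\mathcal S$, such that DE for $Q^*$ has $\max_iZ(o_i^t)\leq\alpha/4$ whenever $C_Q\geq R+\delta/2$.

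Let $B=B(\ell,m,t)$ and $\sigma=\alpha/(8B)$. By continuity and compactness, choose a finite set $\mathcal N$ of full-support laws with $C_Q\geq R+\delta/2$ such that every law $P$ on $\mathcal Z^m$ with $C_P\geq R+\delta$ is within total variation $\sigma$ of one of them. With probability tending to one, the graph satisfies the conclusion of Lemma~\ref{lem:cleanup}, has at least $\beta N$ frozen groups, and obeys
\begin{equation}\label{eq:goodgraph}
 \E_{Q^*}F_Q\leq\alpha/2\qquad(Q\in\mathcal N).
\end{equation}
Fix such a graph. Let $\mathcal T$ be the finite list of statistics $F_Q$, $Q\in\mathcal N$, and $\widehat P(\omega)$, $\omega\in\Omega$. All are $B'$-local for $B'=\max\{B,\lceil1/\beta\rceil\}$. Call $z$ \emph{typical} if
\begin{equation}\label{eq:typical}
 |F(\xi(z)^{\pi,0})-\E_{P_z^*}F|\leq\sigma/|\Omega|\qquad\text{for all }F\in\mathcal T.
\end{equation}

We claim that a typical $z$ with $\widehat C_m(z)\geq R+\delta$ is corrected. By \eqref{eq:typical}, $\TV(\widehat P,P_z^*)\leq\sigma$. Some $Q_0\in\mathcal N$ has $\TV(Q_0^*,P_z^*)\leq\sigma$. The selected law $Q$ therefore satisfies $\TV(Q^*,\widehat P)\leq2\sigma$, and so $\TV(Q^*,P_z^*)\leq3\sigma$. Now \eqref{eq:local}, \eqref{eq:goodgraph}, and \eqref{eq:typical} give
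\[
 F_Q(\xi(z)^{\pi,0})\leq\alpha/2+3B\sigma+\sigma\leq\alpha.
\]
The cleanup succeeds for every codeword, which proves the claim.

Apply Lemma~\ref{lem:shifts} to every $F\in\mathcal T$, with locality $B'$ and $\theta=\min\{\sigma/(2|\Omega|),\epsilon/|\mathcal T|\}$. With probability tending to one, $\pi$ satisfies all the conclusions. Put $D=mD_0$ and take any string in $\mathcal Z^{n+D-1}$. Fix $0\leq r<m$, and let $z_s$ be its window at offset $r+ms$, for $0\leq s<D_0$. The word $\xi(z_s)$ differs from the cyclic shift of $\xi(z_0)$ by $s$ in at most $2D_0$ positions. Consequently, uniformly in the string,
\[
 F(\xi(z_s)^{\pi,0})=F(\xi(z_0)^{\pi,s})+O(1/N),\qquad\TV(P^*_{z_s},P_{\xi(z_0)})=O(1/N).
\]
For large $N$, the window $z_s$ is thus typical for all but $|\mathcal T|\theta D_0\leq\epsilon D_0$ values of $s$. Summing over $r$ proves (a).

Apply (a) to a constant string. Its windows have $\widehat C_m=1$ and $\epsilon<1$, so some noise word is corrected. Distinct solutions of the code constraints must therefore have distinct sent parts. There are $(1+R_0)LM$ active variables and at most $(L+w-1)M$ nontrivial checks, with $LM-n$ further constraints when $R<R_0$. Since $n=\lambda LM+O(1)$, equation \eqref{eq:lambda} shows that the dimension is at least $Rn-(w-1)M-O(1)$. This proves (b) for large $M$.
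\end{proof}

\begin{proof}[Proof of the universal capacity criterion, Theorem~\ref{thm:main}]
Fix successively finer finite partitions of $\mathbb R$ that generate the Borel sets, and let $[S]_j$ be the cell of $S$ in the $j$th partition. The $j$th decoder uses only $[S]_j$. Apply Theorem~\ref{thm:individual} with
\[
 \delta_j=\frac{1-R}j,\qquad w_j=\Bigl\lceil\frac{2^{16}}{\lambda\delta_j}\Bigr\rceil,\qquad L_j=jw_j,\qquad m_j=j,\qquad\epsilon_j=\frac1{j+1}.
\]
Choose $M_j$ so large that its conclusion fails with probability at most $2^{-j}$, and that $\chi(n_j)$ exceeds the bound on decoding cost per bit, which does not depend on $M_j$. By the Borel--Cantelli lemma, almost every sequence of realizations satisfies (a) and (b) for all large $j$. Fix one. No channel has been used so far.

Now take an ergodic channel with $C>R$, and put $\bar H_k=\inf_m m^{-1}H(E^m\mid[S]_k^m)$. For each $m$, the conditional entropy decreases to $H(E^m\mid S^m)$ as $k\to\infty$. Hence $\bar H_k<1-R$ for some $k$. The Shannon--McMillan theorem~\cite{Gray}, applied to the finite-alphabet ergodic processes $(E,[S]_k)$ and $[S]_k$, gives
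\[
 \iota_m:=-\frac1m\log_2\Pr(E^m\mid[S]_k^m)\longrightarrow\bar H_k\quad\text{in }L^1.
\]
Let $j\geq k$. Coarsening the side information from $[S]_j$ to $[S]_k$ can only increase the empirical conditional entropy, and entropy is at most cross-entropy. Thus $1-\widehat C_{m_j}$ is at most the average of $\iota_{m_j}$ over the $n_j/m_j$ blocks. By stationarity, this average is within $\E|\iota_{m_j}-\bar H_k|$ of $\bar H_k$ in $L^1$. Therefore $\Pr\{\widehat C_{m_j}<R+\delta_j\}\to0$, and \eqref{eq:stationary} shows that the maximal block error vanishes.

By (b), the rates have limit inferior at least $R$. The codes are reliable on binary symmetric channels of every capacity above $R$, so Fano's inequality bounds their limit superior by $R$.
\end{proof}

On the channel of~\cite{KasaiMarkov}, the same construction also gives exponential decay. There $E_1$ is fair, the noise bit changes independently with probability $p$ at each step, and $C=1-h_2(p)$.

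\begin{corollary}[Symmetric Markov noise]\label{cor:markov}
In Theorem~\ref{thm:individual}, take $|\mathcal S|=1$ and $m\geq1/\delta$. There is $\kappa>0$ such that, with probability tending to one, the code has maximal block error at most $\exp(-\kappa n)$ simultaneously for all $p$ with $1-h_2(p)\geq R+3\delta$.
\end{corollary}
\begin{proof}
Fix a graph as in the proof of Theorem~\ref{thm:individual}. For fixed $z$ and $F\in\mathcal T$, the mean of $F(\xi(z)^{\pi,0})$ over $\pi$ is $\E_{P_z^*}F+O(1/N)$. By \eqref{eq:azuma}, there is $\kappa_1>0$ such that, for large $n$, each $z$ is atypical with probability at most $\exp(-2\kappa_1n)$. Sort the words into $n$ classes by their number of changes. By Markov's inequality, except with probability $n\exp(-\kappa_1n)$, at most a fraction $\exp(-\kappa_1n)$ of every class is atypical. For every $p$ the noise is uniform within each class, so it is atypical with probability at most $\exp(-\kappa_1n)$.

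Let $\hat p$ be the frequency of changes inside blocks. The chain rule and concavity give $1-\widehat C_m\leq1/m+h_2(\hat p)$. Hence $\widehat C_m\geq R+\delta$ unless $h_2(\hat p)>h_2(p)+\delta$. As $m\geq2$, the number $\hat p$ is the mean of at least $n/2$ independent Bernoulli$(p)$ variables. Hoeffding's inequality and uniform continuity of $h_2$ make this last event exponentially unlikely, uniformly in $p$.
\end{proof}

\section{Conclusion and extensions}

Fixed-degree coupled MN codes need no knowledge of a stationary ergodic binary noise law, at either end of the channel. The potential argument depends on a block law only through its capacity. Lemma~\ref{lem:shifts} then lets stationarity do the work usually done by mixing. For the decoder used here, this covers the ergodic asymmetric Markov and hidden Markov cases raised in~\cite[Sec.~7]{KasaiMarkov} and, with scrambling, ergodic finite-state channels.

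The results are asymptotic. The block detector costs $O(2^m)$ operations per bit and iteration, the guaranteed fraction of frozen groups is small, and $K$ comes from compactness. We make no claim about practical lengths or encoding cost. Corollary~\ref{cor:general} needs shared randomness and stops at the symmetric information rate, which can be below capacity. Input shaping and channels with insertions or deletions are not treated. We also do not prove that the sum-product step alone, without cleanup, has vanishing block error.

\end{document}
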